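\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathbb S}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\err}{\mathrm{err}}

\title{Semi-implicit method of high-index saddle dynamics:\\
error estimates for Hessians of fractional regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the semi-implicit scheme for index-$k$ saddle dynamics in $\R^d$, which is known to be first-order accurate when the gradient and the Hessian of the energy are Lipschitz continuous. We keep the Lipschitz gradient but require only that the Hessian belong to $H^s_{\rm loc}$, with $s>1/2$ if $2\le k\le d-2$ and $s>5/6$ if $k\in\{1,d-1\}$. The exact solution is understood as a regular Lagrangian flow. On a fixed time interval, the unmodified scheme remains first-order accurate for almost every initial datum along any prescribed geometric sequence of step sizes. It is also first-order accurate in measure for all small step sizes. The main tool is an averaging estimate for sums along numerical trajectories, which controls the resonances between the Hessian and the time grid. Examples show that the exponent $1/2$ cannot be lowered, and that for no $s<1$ does the almost-everywhere estimate hold in general for all step sizes simultaneously.
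\end{abstract}

\section{Introduction}

Saddle points describe the transition states and excited states of an energy landscape. The high-index saddle dynamics (HiSD) of Yin, Zhang and Zhang \cite{YZZ} searches for a saddle point of Morse index $k$ by evolving a position together with $k$ orthonormal directions. Which saddle point is reached depends on the path. A numerical scheme should therefore follow the path of the dynamics, and this calls for error estimates.

Such estimates were first proved for the explicit Euler scheme \cite{ZZZ}. Luo, Zhang, Zhang, Zhang and Zheng \cite{LZ} treated a semi-implicit scheme in which the update of the directions is interlaced with Gram--Schmidt orthonormalization. Their main theorem bounds the error on $[0,T]$ by $Q\tau$, where $\tau$ is the step size, provided that the gradient and the Hessian are Lipschitz continuous. Other works cover local Lipschitz conditions \cite{ZZZ2}, higher-order schemes \cite{RK,Ad}, elliptic problems \cite{PDE} and asymptotic stability \cite{Stab}. To our knowledge, the error estimates available for HiSD all assume at least a locally Lipschitz Hessian. This amounts to three derivatives of the energy, although the dynamics involves only two.

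For non-Lipschitz vector fields, the natural solution concept is the regular Lagrangian flow \cite{DL,Amb,CDL}. The rates proved in \cite{Cor,CCCDS} for Euler-type approximations of such flows are logarithmic, and they assume one Sobolev derivative of the field. Below one derivative, the closest work is that of Champagnat and Jabin \cite{CJ}. They proved well-posedness of Newton's equation for bounded forces in $H^{3/4}$, and showed that their stability estimate needs at least half a derivative. They did not consider time discretization.

We show that the scheme of \cite{LZ} keeps its full order well below Lipschitz regularity. Suppose that the gradient is Lipschitz and the Hessian belongs to $H^s_{\rm loc}(\R^d)$, where
\[
s>\tfrac12\quad\text{if }2\le k\le d-2,\qquad
s>\tfrac56\quad\text{if }k\in\{1,d-1\}.
\]
Then, for almost every initial datum, the error on $[0,T]$ is $O(\tau)$ along any prescribed geometric sequence of step sizes. Theorem \ref{main} also gives a version for all small step sizes, outside small sets of data. The Hessian is evaluated pointwise, without smoothing. Theorem \ref{sharp} shows that $1/2$ is the sharp threshold for $2\le k\le d-2$, and that exceptional sets depending on $\tau$ cannot be avoided.

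Two difficulties arise. First, pointwise estimates are too weak, so the oscillations of the Hessian must be shown to cancel along trajectories. This idea is due to \cite{CJ}. Here, however, the cancellation depends on the stability of the trajectories, which in turn depends on the cancellation. Second, the scheme samples the Hessian on a time grid. A wave directed along the motion cancels in an integral but may resonate with the grid in a sum. Varying the directions does little to break this resonance, because the speed of HiSD does not depend on them.

We address both difficulties by a velocity averaging estimate for the numerical flow. Velocity averaging goes back to \cite{GLPS} and the works cited there, and time-discrete versions appear in \cite{BD}. Our use of quadratic forms is modelled on the commutator method of Jabin, Lin and Tadmor \cite{JLT}. We apply it to pairs of trajectories, for which stability is known only after summation in time.

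Section 2 presents the scheme and auxiliary estimates. Section 3 proves the averaging estimate, and Section 4 derives the error estimates. Section 5 contains the examples, and Section 6 lists the remaining questions.

\section{HiSD and semi-implicit scheme}

Let $E$ be an energy on $\R^d$, let $F=-\nabla E$, and let $1\le k\le d-1$. We omit $k=d$, for which the position does not depend on the directions. Let
\[
\St=\{V=[v_1,\dots,v_k]\in\R^{d\times k}:V^\top V=I\}
\]
be the Stiefel manifold, $q$ its dimension and $\sigma$ its invariant probability measure. We equip the space of states $z=(x,V)$ with the measure $m=dx\otimes\sigma$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and the norm of $L^2(\R^d)$ by $\|\cdot\|$. For $\beta,\gamma>0$, HiSD is
\begin{equation}\label{hisd}
\dot x=u_0(z):=\beta(I-2VV^\top)F(x),\qquad \dot V=\gamma\,\Gamma(V)[J(x)].
\end{equation}
Here $J$ is the negative Hessian, and the $i$th column of $\Gamma(V)[S]$ is
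\[
\Big(I-v_iv_i^\top-2\sum_{j<i}v_jv_j^\top\Big)Sv_i .
\]

\noindent\textbf{Assumption A.} The force $F(x)=\mathcal Lx+\mathcal N(x)$, where $\mathcal L$ is a matrix, is globally Lipschitz. The function $J$ is bounded, Borel and symmetric-matrix valued, and it equals $-\nabla^2E$ almost everywhere. Moreover $J\in H^s_{\rm loc}(\R^d)$ for some
\[
s>s_*:=1-\frac\mu6,\qquad
\mu:=\begin{cases}3,&2\le k\le d-2,\\ 1,&k\in\{1,d-1\}.\end{cases}
\]

\begin{remark}
Assumption A admits every bounded Hessian that is H\"older continuous with exponent above $s_*$. It also admits some discontinuous Hessians, such as that of $x_1^4/|x|^2$.
\end{remark}

Fix $T>0$. Following \cite{DL,Amb}, a \emph{regular flow} is a Borel map $(t,z)\mapsto z(t)\in\R^d\times\St$ with two properties. For almost every $z$, the curve $z(\cdot)$ is a Lipschitz solution of \eqref{hisd} on $[0,T]$ with $z(0)=z$. In addition, there is a constant $Q$ such that
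\begin{equation}\label{comp}
m\{z:z(t)\in B\}\le Q\,m(B)
\end{equation}
for all $t$ and all Borel sets $B$. Existence and uniqueness of this flow will follow from our estimates.

We fix a bounded Borel set $\D$ of initial data. Generic constants $Q$ may depend on $\D$, $T$, $d$, $k$, $\beta$, $\gamma$, the data in Assumption A and the constant in \eqref{comp}. They never depend on the step size.

\subsection{Semi-implicit scheme}

Let $\tau=T/N$ and $t_n=n\tau$. The scheme of \cite{LZ} first computes
\begin{equation}\label{sx}
x_n=x_{n-1}+\tau\beta(I-2V_{n-1}V_{n-1}^\top)\big(\mathcal Lx_n+\mathcal N(x_{n-1})\big),
\end{equation}
and then, for $i=1,\dots,k$ in turn,
\begin{equation}\label{sv}
\begin{aligned}
\tilde v_{i,n}&=v_{i,n-1}+\tau\gamma\Big(I-2\sum_{j<i}v_{j,n}v_{j,n}^\top\Big)J(x_n)\tilde v_{i,n}
-\tau\gamma\, v_{i,n-1}v_{i,n-1}^\top J(x_n)v_{i,n-1},\\
v_{i,n}&=Y_{i,n}^{-1}\Big(\tilde v_{i,n}-\sum_{j<i}(\tilde v_{i,n}^\top v_{j,n})v_{j,n}\Big).
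\end{aligned}
\end{equation}
The number $Y_{i,n}>0$ makes $v_{i,n}$ a unit vector.

\begin{lemma}\label{basic}
There is $\tau_0\in(0,1]$ such that the scheme is well defined for $\tau\le\tau_0$, satisfies \eqref{comp} at the times $t_n$, and obeys
\begin{equation}\label{step}
x_n=x_{n-1}+\tau u_\tau(z_{n-1}),\qquad
V_n=V_{n-1}+\tau\gamma\Gamma(V_{n-1})[J(x_n)]+O(\tau^2).
\end{equation}
Here $u_\tau(z)=B_\tau(V)F(x)$ and $B_\tau(V)=\beta\big(I-\tau\beta(I-2VV^\top)\mathcal L\big)^{-1}(I-2VV^\top)$.
\end{lemma}

\begin{proof}
Solving \eqref{sx} for $x_n-x_{n-1}$ gives the first identity. Write \eqref{sv} as $V_n=\Psi(S,V_{n-1})$ with $S=\tau\gamma J(x_n)$. The map $\Psi$ is smooth near $\{0\}\times\St$, and $\Psi(0,V)=V$ on $\St$. Hence $\tilde V=V+\Gamma(V)[S]+O(|S|^2)$. Since $S$ is symmetric, $V^\top\Gamma(V)[S]$ is skew-symmetric, so $\tilde V^\top\tilde V=I+O(|S|^2)$. Gram--Schmidt orthonormalization therefore changes $\tilde V$ by $O(|S|^2)$, which proves \eqref{step}.

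One step is the composition of the maps
\[
(x,V)\mapsto(x+\tau u_\tau(x,V),V),\qquad (x,V)\mapsto\big(x,\Psi(\tau\gamma J(x),V)\big).
\]
Each fixes one variable. In the other variable, it differs from the identity by a map with Lipschitz constant at most $Q\tau$, so it multiplies distances by at least $1-Q\tau$. Both $dx$ and $\sigma$ are multiples of Hausdorff measures. By Fubini's theorem, taking the preimage under one step multiplies $m$ by at most $(1-Q\tau)^{-d-q}$. Iteration gives \eqref{comp}.
\end{proof}

\begin{remark}
The last argument needs no regularity of $J$, because \eqref{sv} evaluates $J$ at the new position. It does not apply to the explicit scheme of \cite{ZZZ}.
\end{remark}

We treat exact and numerical solutions together. Fix $\tau=T/N\le\tau_0$. A \emph{flow with step $h$} is the scheme with step size $h\in\{\tau,\tau/2,\tau/3,\dots\}$, interpolated linearly in time, or a regular flow if $h=0$. For $h>0$, let $\T_h$ be the time grid and let $\nu_h$ be $h$ times its counting measure. For $h=0$, let $\T_0=[0,T]$ and $d\nu_0=dt$.

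Trajectories from $\D$ stay in a fixed ball $\{|x|\le R\}$ and are uniformly Lipschitz in time. By \eqref{step},
\begin{equation}\label{cons}
\dot x=u_0(z(t))+O(h),\qquad
V(b)-V(a)=\gamma\int_{(a,b]}\Gamma(V(t))[J(x(t))]\,d\nu_h+O(h).
\end{equation}

\subsection{Auxiliary estimates}

Let $P=VV^\top$. For $\kappa>0$, let $\K_\kappa$ be the set of states with $|x|\le R$ such that
\[
\min\{|PF(x)|,|(I-P)F(x)|\}\ge\kappa\quad\text{if }\mu=3,\qquad
|F(x)|\ge\kappa\quad\text{if }\mu=1.
\]
Let $A(z):\R^{d\times k}\to\R^d$ be the differential of $u_0(x,\cdot)$ on $T_V\St$, extended by zero on the normal space. It is Lipschitz in $z$ for $|x|\le R$.

\begin{lemma}\label{geom}
{\rm (a)} For every $x$, every unit vector $\xi$ and every $\theta\in(0,1]$,
\[
\sigma\{V:(x,V)\in\K_\kappa,\ |A(x,V)^\top\xi|\le\theta\}\le Q_\kappa\theta^\mu .
\]
{\rm (b)} If $F(x(0))=0$, then $x(t)$ is constant. The set of the other data in $\D$ for which $z(t)\notin\K_\kappa$ at some $t\in\T_h$ has measure tending to zero as $\kappa\to0$, uniformly in $h\le\kappa$.
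\end{lemma}

\begin{proof}
(a) Let $\mu=3$, and put $F_1=PF$ and $F_2=F-F_1$. The tangent variations of $P$ are $C+C^\top$, where $C$ maps the range of $P$ to its kernel. They change $PF$ by $CF_1+C^\top F_2$. Split a vector $n=n_1+n_2$ in the same way as $F$. It is orthogonal to all these changes exactly when $n_2F_1^\top+F_2n_1^\top=0$. On $\K_\kappa$ this means that $n$ is parallel to $F_2-F_1$, that is, to $u_0$.

Thus $V\mapsto u_0/|u_0|$ is a submersion into the unit sphere, uniformly over the compact set of pairs $(F,V)$ in question. The condition $|A^\top\xi|\le\theta$ places $u_0/|u_0|$ within $Q_\kappa\theta$ of $\pm\xi$. The measure is therefore at most $Q_\kappa\theta^{d-1}$, and $d\ge4$.

Let $\mu=1$ and $S=(\xi F^\top+F\xi^\top)/2$. Then $|A^\top\xi|=4\beta|(I-P)SP|$. This is unchanged when $P$ is replaced by $I-P$, so we may take $P=vv^\top$ with $v$ uniform on the sphere. The eigenvalues $s_i$ of $S$ are $(\xi\cdot F\pm|F|)/2$ and, if $d>2$, zero. One of them, say $s_1$, is at distance at least $|F|/2$ from all the others. If $w_i$ are the coordinates of $v$ in an eigenbasis, then
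\[
|(I-P)SP|^2=\sum_{i<j}(s_i-s_j)^2w_i^2w_j^2\ge\tfrac14\kappa^2w_1^2(1-w_1^2).
\]
This gives the bound $Q_\kappa\theta$.

(b) Since $|u_h|\le Q|F|$, the first claim holds, and $|F(x(t))|\ge|F(x(0))|/Q$ on $\T_h$. The measure of the data with $0<|F(x(0))|<\kappa_0$ tends to zero with $\kappa_0$. This settles the case $\mu=1$.

Let $\mu=3$ and $|F(x(0))|\ge\kappa_0$. Choose at most $Q/\kappa$ times in $\T_h$ that are $2\kappa$-dense in $[0,T]$. A trajectory leaving $\K_\kappa$ satisfies $\min\{|F_1|,|F_2|\}\le Q\kappa$ at one of them. For fixed $F\neq0$, the ratio $|F_1|^2/|F|^2$ has the beta distribution with parameters $k/2\ge1$ and $(d-k)/2\ge1$, whose density is bounded. By \eqref{comp}, these data have measure at most $Q\kappa^{-1}(\kappa/\kappa_0)^2$. Let $\kappa\to0$ and then $\kappa_0\to0$.
\end{proof}

From now on $\kappa$ is fixed, and $Q$ may depend on it. An interval $(a,b]$ with $a,b\in\T_h$ is \emph{admissible} for a trajectory if $z(t)\in\K_\kappa$ for all $t\in[a,b]\cap\T_h$. For a function $f$ on $\R^d$, define
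\[
\M f(z)=\sup_{(a,b]\ \rm admissible}\Big|\int_{(a,b]}f(x(t))\,d\nu_h\Big|,\qquad \sup\emptyset=0 .
\]
By \eqref{comp},
\begin{equation}\label{triv}
\|\M f\|_{L^2(\D)}\le Q\|f\|.
\end{equation}

Multiply $J$ by a smooth cutoff equal to one on $\{|x|\le R\}$, and split the product as $\sum_rJ_r$ over $r\in\{1,\frac12,\frac14,\dots\}$. The Fourier transform of $J_1$ is supported in $\{|\xi|\le1\}$, and that of $J_r$, $r<1$, in $\{\frac12\le r|\xi|\le1\}$. Then $\|\partial^\alpha J_r\|\le Qr^{s-|\alpha|}$ for all multi-indices $\alpha$, with $Q$ independent of $\alpha$. Set
\begin{equation}\label{defG}
\G_r=\frac1{r+\tau}\sum_\alpha\frac{(1+|\alpha|)\,r^{|\alpha|}}{\alpha!}\,\M(\partial^\alpha J_r),
\qquad \G=\sum_r\G_r .
\end{equation}
By \eqref{triv}, $\G$ is finite almost everywhere. By \eqref{comp}, $J(x(\cdot))=\sum_rJ_r(x(\cdot))$ in $L^1(\nu_h)$ for almost every datum. We discard the remaining null set.

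The next lemma shows that $\G$ can replace the Lipschitz constant of $J$. For two trajectories $z(\cdot)$ and $z'(\cdot)$, we write $\Delta x=x-x'$, and similarly for other quantities.

\begin{lemma}\label{stab}
Consider trajectories of flows with steps $h$ and $h'$, where $h=\tau$ or $h=h'$. Let $(a,b]$ be admissible for both. Suppose that $\G\le G$ for both, where $G\ge1$. It suffices here to take the suprema in \eqref{defG} over subintervals of $(a,b]$.

{\rm (a)} If $a=0$ and the initial data agree, then $|\Delta x|+|\Delta V|\le e^{QG}\tau$ on $[0,b]$.

{\rm (b)} There is $c_0>0$ with the following property. If $h=h'$ and $b-a\le\ell\le c_0/G$, then for all $t,t^*\in[a,b]\cap\T_h$,
\begin{multline}\label{pair}
|\Delta V(t)-\Delta V(t^*)|+|\Delta u_h(t)-\Delta u_h(t^*)|
+\ell^{-1}|\Delta x(t)-\Delta x(t^*)-(t-t^*)\Delta u_h(t^*)|\\
\le QG\big(\tau+|\Delta x(t^*)|+\ell|\Delta V(t^*)|\big).
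\end{multline}
\end{lemma}

\begin{proof}
By \eqref{cons},
\begin{equation}\label{dx}
|\Delta\dot x|\le Q(\tau+|\Delta x|+|\Delta V|).
\end{equation}
We claim that, for $t,t^*\in[a,b]$,
\begin{equation}\label{dv}
|\Delta V(t)-\Delta V(t^*)|\le QG\rho,\qquad
\rho:=Q_0\Big(\tau+|\Delta x(t^*)|+\Big|\int_{t^*}^t(|\Delta x|+|\Delta V|)\Big|\Big),
\end{equation}
where $Q_0\ge1$ is a large constant. At a cost $O(\tau)$ we may assume $t,t^*\in\T_h$. After shrinking the interval, we may also assume that they are its endpoints. Put
\[
Z(p)=\int_{(a,p]}J(x)\,d\nu_h-\int_{(a,p]}J(x')\,d\nu_{h'},\qquad a\le p\le b .
\]

First let $p\in\T_h$. Each $J_r$ with $r\le\rho$ contributes at most $2\rho(\G_r+\G_r')$ to $|Z(p)|$.

For $r>\rho$, write the second integral as an average of integrals $\int_{(a,p]}J_r(x'(\cdot-\varsigma))\,d\nu_h$ over shifts $0\le\varsigma\le h$. If $h=h'$, only $\varsigma=0$ occurs. By \eqref{cons}, a shift changes $\dot x'$ by $O(\tau)$. Hence, by \eqref{dx}, the function $e=x'(\cdot-\varsigma)-x$ has supremum and total variation at most $\rho$ on $[a+h,b]$. Expand the entire function $J_r$ about $x$ and sum by parts. This gives
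\[
\Big|\int_{(a,p]}\big(J_r(x+e)-J_r(x)\big)d\nu_h\Big|
\le\sum_{\alpha\ne0}\frac{(1+|\alpha|)\rho^{|\alpha|}}{\alpha!}\M(\partial^\alpha J_r)
\le\frac\rho r(r+\tau)\G_r\le2\rho\,\G_r .
\]
Thus $|Z(p)|\le QG\rho$ for $p\in\T_h$. Since $J$ is bounded, the same holds for all $p$.

By \eqref{cons},
\[
\Delta V(b)-\Delta V(a)=\gamma\int_{(a,b]}\Gamma(V)[dZ]
+\gamma\int_{(a,b]}\big(\Gamma(V)-\Gamma(V')\big)[J(x')]\,d\nu_{h'}+O(\tau).
\]
Integration by parts bounds the first integral by $Q\sup|Z|$. The second is at most $Q\rho$. This proves \eqref{dv}.

Part (a) follows from \eqref{dx}, \eqref{dv} and Gronwall's inequality.

For (b), let $X=\tau+|\Delta x(t^*)|+\ell|\Delta V(t^*)|$ and $Y=\sup_{[a,b]}|\Delta V-\Delta V(t^*)|$. By \eqref{dx}, $\sup|\Delta x|\le Q(X+\ell Y)$. Then \eqref{dv} gives $Y\le QG(X+\ell Y)$, so $Y\le QGX$ if $c_0$ is small. Next, the mean value formula gives $\Delta u_h(t)=C(t)\Delta V(t)+O(|\Delta x(t)|)$, where the linear map $C(t)$ is bounded and Lipschitz in $t$. This bounds the second term in \eqref{pair}. Summing or integrating that bound in time gives the third.
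\end{proof}

\begin{remark}\label{easy}
If $J$ is Lipschitz, or if both trajectories start at the same zero of $F$, then $|Z|\le Q\rho$ holds directly. Part (a) then needs neither admissibility nor a bound on $\G$. In the Lipschitz case this recovers the error estimate of \cite{LZ} for every datum.
\end{remark}

\section{Estimate of $\G$}

We now bound $\G$ uniformly in $\tau$. On the set $\{\G\le G\}\subset\D$, Lemma \ref{stab} shows that the relative motion of two trajectories is almost linear for short times. We use this to prove that the $L^2$ norm of $\G$ on the same set is only $O(G^{1/2})$.

Fix a flow with step $h$, and write $\nu=\nu_h$. Fix also $G\ge1$, a dyadic $r<1$ and a small $\delta>0$, and put
\[
\Lambda=r^{-\delta},\qquad H=G\Lambda^2\,\frac{r+\tau}r .
\]
Constants may depend on $\delta$, but not on $G$ or $r$. We write $X\lesssim Y$ if $X\le Q\Lambda^CY$ with $C$ depending only on $d$ and $k$. This notation absorbs powers of $\log(1/r)$. A quantity is \emph{negligible} if it is $O(r^{M_0})$, where $M_0$ can be fixed in advance as large as we wish.

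A \emph{dyadic length} is a number $\ell=2^j\tau$ with $j\ge0$. The \emph{dyadic intervals} of that length are the sets $(i\ell,(i+1)\ell]\cap(0,T]$.

Let $c>0$ be a small constant, specified below. Take $c_1\le\min\{c,c_0\}$ so small that a trajectory moves at most $c\theta/2$ in time $c_1\theta$. We consider scales $\theta\in(0,1]$ with
\begin{equation}\label{theta}
\theta^3\ge 2H(r+\tau)/c_1 .
\end{equation}
Let $\ell_0$ be the least dyadic length that is at least $(r+\tau)/\theta^2$. Let $\ell_1$ be the greatest dyadic length that is at most $c_1\theta/H$. Then
\begin{equation}\label{scales}
\ell_0\le\ell_1\le\theta/\Lambda^2,\qquad G\ell_1\le c_0,\qquad \theta^3\ge\Lambda^2r,\qquad h\le c\theta .
\end{equation}

For a state $z^0=(x^0,V^0)$ with $|x^0|\le R$, put $A=A(z^0)$ and define a Euclidean norm on frequencies by
\[
|\xi|_A^2=r^2|\xi|^2+r^2\theta^{-2}|A^\top\xi|^2 .
\]
Let $W\le Qr^{-d}$ be the volume of its unit ball, and let $|\cdot|_*$ be the dual norm. The unit ball of $|\cdot|_*$ has volume at most $Q/W$, and
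\begin{equation}\label{dual}
r|y|_*\le|y|\le Q(r/\theta)|y|_* .
\end{equation}
A real symbol $\chi$ is \emph{adapted} to $(z^0,\theta)$ if it is supported in $\{|\xi|_A\le Q\}$ and, in coordinates orthonormal for $|\cdot|_A$, its derivatives of each order are bounded by fixed constants. We denote the corresponding Fourier multiplier by $\chi(D)$.

\begin{lemma}\label{local}
Let $\chi$ be adapted to $(z^0,\theta)$. Suppose that, for some unit vector $\mathbf e\in T_{V^0}\St$,
\begin{equation}\label{nd}
r|\mathbf e\cdot A^\top\xi|\ge\theta/(8\sqrt q)\quad\text{on }\operatorname{supp}\chi .
\end{equation}
Let $I$ be a dyadic interval of length at most $\ell_1$. Let $\Omega\subset\{\G\le G\}$ be a set of data for which $I$ is admissible and $|z(t)-z^0|\le c\theta$ on $\bar I$. Then, for all $f\in L^2(\R^d)$,
\[
\Big\|\int_I[\chi(D)f](x(t))\,d\nu\Big\|_{L^2(\Omega)}^2
\lesssim\theta^q\ell_0|I|\int_{\operatorname{supp}\chi}|\hat f|^2\,d\xi .
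\]
\end{lemma}

\begin{proof}
Let $\|\varrho\|_{L^2(\Omega)}=1$. For a kernel $K(z,z')$, write
\[
\langle K\rangle=\iint_{\Omega\times\Omega}K(z,z')\varrho(z)\overline{\varrho(z')}\,dm\,dm .
\]
For a pair of data and a time $t\in\bar I\cap\T_h$, put $y=\Delta x(t)$ and $w=\Delta u_h(t)$. Let $\zeta\in\R^{q-1}$ be the projection of $\Delta V(t)$ on the orthogonal complement of $\mathbf e$ in $T_{V^0}\St$. By duality and the Cauchy--Schwarz inequality in $(t,\xi)$, it suffices to prove
\begin{equation}\label{goal}
\int_I\langle K^0\rangle\,d\nu\lesssim\theta^q\ell_0,\qquad K^0=\int\chi(\xi)^2e^{i\xi\cdot y}\,d\xi .
\end{equation}

\emph{Step 1: geometry of pairs.} Both states lie within $c\theta$ of $z^0$, and $h\le c\theta$. Hence the component of $\Delta V$ normal to $T_{V^0}\St$ is $O(c\theta|\Delta V|)$, and
\[
|w-A\Delta V|\le Q(c\theta|\Delta V|+|y|).
\]
Take the scalar product of $w-A\Delta V$ with $\xi$ and use \eqref{nd}. If $c$ is small, we obtain
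\begin{equation}\label{g12}
|w|_*\le Q\,\frac{\theta|\Delta V|+|y|}r,\qquad
|\Delta V|\le Q\Big(\frac{r|\xi\cdot w|}\theta+|\zeta|+\frac{|y|}\theta\Big)
\quad(\xi\in\operatorname{supp}\chi).
\end{equation}

\emph{Step 2: a family of kernels.} Define $\psi$ on $\R^{q-1}$ by $\hat\psi(\eta)=(1+|\eta|^2)^{-q}$, with $\psi=1$ if $q=1$. This function is Lipschitz and decays exponentially.

For a large integer $M$, choose $\phi\in C^{2M-2}(\R)$ supported in $[-1,1]$ with $\hat\phi(\omega)\ge Q^{-1}(1+\omega^2)^{-M}$. To obtain it, multiply the inverse Fourier transform of $(1+\omega^2)^{-M}$ by a nonzero smooth positive definite function supported in $[-1,1]$.

For a dyadic length $\ell\in[\ell_0,\ell_1]$, put $\lambda=r/(\theta\ell)$ and
\[
K_{\ell,g}(y,w,\zeta)=\lambda^{1-q}\psi(\zeta/\lambda)\int\chi(\xi)^2g(\ell\,\xi\cdot w)e^{i\xi\cdot y}\,d\xi .
\]
We use three profiles $g$, namely $\phi$ and
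\[
g_1(p)=\phi(p)-\phi(2p),\qquad g_2(p)=g_1(p)\,\frac{h/\ell}{1-e^{-iph/\ell}} .
\]
For $h=0$ the fraction means $1/(ip)$. Since $g_1(0)=0$ and $h\le\ell$, all three profiles are uniformly bounded in $C^{2M-3}$. They are supported in $[-1,1]$. With $B=\lambda^{1-q}W$, each of the kernels satisfies
\begin{equation}\label{lip}
|K|+r|\nabla_yK|+\frac r\ell|\nabla_wK|+\lambda|\nabla_\zeta K|\le QB .
\end{equation}

Call a pair \emph{close} at time $t$ if
\[
|y|_*+\ell|w|_*+|\Delta V|/\lambda\le Q_1\Lambda^2,
\]
where $Q_1$ is a large constant. We claim that $K_{\ell,g}$ is negligible for pairs that are not close. This is clear if $|\zeta|>\Lambda\lambda$. Otherwise, if the kernel is nonzero, then $\ell|\xi\cdot w|\le1$ for some $\xi\in\operatorname{supp}\chi$. By \eqref{scales} and \eqref{dual}, $|y|/\theta\le Q\lambda|y|_*/\Lambda^2$. Hence \eqref{g12} gives
\[
\ell|w|_*+|\Delta V|/\lambda\le Q(\Lambda+|y|_*/\Lambda^2).
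\]
If $|y|_*\le\Lambda^2$, the pair is close. If $|y|_*>\Lambda^2$, each integration by parts in $\xi$ gains a factor $(1+\ell|w|_*)/|y|_*\le Q/\Lambda$. Taking $M$ large proves the claim.

For fixed $z$ and $t$, \eqref{comp} gives
\begin{equation}\label{schur}
m\{z':|y|_*+|\Delta V|/\lambda\le Q\Lambda^2\}\lesssim\lambda^q/W=\lambda/B .
\end{equation}
The same holds with $z$ and $z'$ exchanged. Schur's test therefore yields, at each time,
\begin{equation}\label{size}
|\langle K_{\ell,g}\rangle|\lesssim\lambda .
\end{equation}

\emph{Step 3: passage from $\ell$ to $2\ell$.} Let $\mathcal E(\ell)=\int_I\langle K_{\ell,\phi}\rangle\,d\nu$. The function
\[
(\lambda/2)^{1-q}\psi(2\zeta/\lambda)-\lambda^{1-q}\psi(\zeta/\lambda)
\]
is positive definite, because $\hat\psi$ decreases radially. The functions $\phi(2\ell\xi\cdot w)$ and $e^{i\xi\cdot y}$ are also positive definite. Since $(y,w,\zeta)$ is the difference of the values of one function at $z$ and at $z'$, it follows that
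\begin{equation}\label{mono}
\mathcal E(\ell)-\mathcal E(2\ell)\le\int_I\langle K_{\ell,g_1}\rangle\,d\nu
\qquad(\ell_0\le\ell<\ell_1).
\end{equation}

Divide $I$ into at most $\ell_1/\ell$ dyadic blocks $(a,b]$ of length at most $\ell$. On each block consider the defect
\[
K^{a,b}=\int_{(a,b]}K_{\ell,g_1}\,d\nu-\ell\,\big[K_{\ell,g_2}\big]_{t=a}^{t=b}.
\]
If $w$ and $\zeta$ were constant and $y$ were affine with slope $w$, this defect would vanish. That follows from the definition of $g_2$ by summing a geometric series, or by integrating if $h=0$.

If the pair is close at no time of $[a,b]\cap\T_h$, the defect is negligible. Suppose it is close at $t^*$. The right side of \eqref{pair} is then at most
\[
QG(\tau+\Lambda^2r/\theta)\le QHr/\theta\le Qr/\ell_1 .
\]
Compare the pair with the affine motion determined at $t^*$, and put $\epsilon=\ell/\ell_1$. On the block, the deviations of $y$, $w$ and $\Delta V$ are at most $Q\epsilon r$, $Q\epsilon r/\ell$ and $Q\epsilon\lambda$, respectively. By \eqref{lip}, $|K^{a,b}|\le Q\epsilon\ell B$. These deviation bounds also show that, at time $a$, the pair belongs to the set in \eqref{schur}. Schur's test gives $|\langle K^{a,b}\rangle|\lesssim\epsilon\ell\lambda$.

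There are at most $1/\epsilon$ blocks. The endpoint terms telescope, and the two that remain are bounded by \eqref{size}. Thus the right side of \eqref{mono} is $\lesssim\ell\lambda=r/\theta$. Also $\mathcal E(\ell_1)\lesssim r/\theta$ by \eqref{size}. Summing over the $O(\log(1/r))$ dyadic lengths gives
\begin{equation}\label{E0}
\mathcal E(\ell_0)\lesssim r/\theta .
\end{equation}

\emph{Step 4: return to $K^0$.} Put $\ell_*=r/\theta^2\le\ell_0$ and $\lambda_0=r/(\theta\ell_0)\le\theta$. By \eqref{scales}, \eqref{dual} and \eqref{g12},
\[
\ell_*|w|_*\le Q(1+|y|_*/\Lambda^2),\qquad |\zeta|\le Q\theta .
\]
Let $\Theta\in C_c^\infty(\R\times\R^{q-1})$ be real, even and equal to one on a large ball. Insert the factor $\Theta(\ell_*\xi\cdot w,\zeta/\theta)$ in the integral defining $K^0$. If $|y|_*\le\Lambda^2$, this changes nothing. If $|y|_*>\Lambda^2$, both integrals are negligible, by integration by parts as in Step 2.

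The Fourier transform of $(p,\zeta)\mapsto\Theta(\ell_*p,\zeta/\theta)$ is bounded in modulus by
\[
Q\ell_*^{-1}\theta^{q-1}(1+\omega^2/\ell_*^2)^{-M}(1+\theta^2|\eta|^2)^{-q}.
\]
This is at most $Q(\ell_0/\ell_*)\theta^{q-1}$ times the Fourier transform of $\phi(\ell_0p)\lambda_0^{1-q}\psi(\zeta/\lambda_0)$. The corresponding quadratic forms obey the same inequality. Up to a negligible term, \eqref{E0} now gives
\[
\int_I\langle K^0\rangle\,d\nu\le Q\frac{\ell_0}{\ell_*}\theta^{q-1}\mathcal E(\ell_0)\lesssim\theta^q\ell_0 .
\]
This is \eqref{goal}.
\end{proof}

\begin{theorem}\label{key}
Let Assumption A hold and put $\varkappa=(s-s_*)/2$. For every flow with step $h$, every $G\ge1$ and every dyadic $r\le1$,
\begin{equation}\label{tail}
\|\G_r\|_{L^2(\{\G\le G\})}\le QG^{1/2}r^\varkappa,\qquad m\{z\in\D:\G>G\}\le Q/G .
\end{equation}
The constant $Q$ is independent of $\tau$, $h$, $r$ and $G$.
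\end{theorem}

\begin{proof}
Let $r<1$, and let $\hat f$ be supported in $\{\frac12\le r|\xi|\le1\}$. We first prove
\begin{equation}\label{avg}
\|\M f\|_{L^2(\{\G\le G\})}^2\lesssim\Big(G\,\frac{(r+\tau)^2}r\Big)^{\mu/3}\|f\|^2 .
\end{equation}
If $\theta=1$ violates \eqref{theta}, this follows from \eqref{triv}. Otherwise let $\theta_i=2^{-i}$, and let $i_*$ be the last index for which \eqref{theta} holds. Since $\theta_{i_*}^3\le QH(r+\tau)$, it suffices to prove \eqref{avg} with right side $\theta_{i_*}^\mu\|f\|^2$.

\emph{Step 1: decomposition.} For $i\le i_*$, take maximal $c\theta_i/4$-separated subsets of $\{|x|\le R\}$ and of $\St$. Call their product the $i$th net. Given a trajectory and a time $t$, take the dyadic interval of length $\ell_1(\theta_i)$ containing $t$. Let $z^i$ be a point of the $i$th net nearest to the state at the left endpoint, with ties broken by a fixed rule. The trajectory stays within $c\theta_i$ of $z^i$ on that interval. In particular $|z^i-z^{i+1}|\le2c\theta_i$.

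Let $\pi_0$ be a smooth function of $r\xi$ that equals one for $\frac12\le r|\xi|\le1$ and is supported in $\frac14\le r|\xi|\le2$. Let $\varpi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $i\ge1$ put
\[
\pi_i(\xi)=\pi_0(\xi)\,\varpi\big(r|A(z^i)^\top\xi|/\theta_i\big).
\]
Then
\begin{equation}\label{dec}
f(x(t))=\sum_{i<i_*}[(\pi_i-\pi_{i+1})(D)f](x(t))+[\pi_{i_*}(D)f](x(t)).
\end{equation}

Since $A$ is Lipschitz, both $\pi_i$ and $\pi_{i+1}$ are adapted to $(z^i,\theta_i)$. If $c$ is small, their difference vanishes where $r|A(z^i)^\top\xi|<\theta_i/4$. A smooth partition of unity in the direction of $A(z^i)^\top\xi$ splits this difference into $q$ adapted symbols $\chi$. Each satisfies \eqref{nd} with $\mathbf e$ taken from an orthonormal basis of the tangent space. For a given net point $z^i$, only boundedly many symbols $\chi$ occur.

\emph{Step 2: summation over a net.} Fix $i$, and write $\theta=\theta_i$ and $z^i=(x^0,V^0)$. Let $f_{x^0}$ be the restriction of $f$ to the ball of radius $2\theta$ about $x^0$. The convolution kernel of an adapted symbol decays rapidly in $|y|_*$. For $|y|\ge\theta$, we have $|y|_*\ge\theta^2/(Qr)\ge r^{-1/3}/Q$. Within $c\theta$ of $x^0$, we may therefore replace $\chi(D)f$ by $\chi(D)f_{x^0}$, with an error that is a negligible multiple of $\|f\|$.

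Only net points within $c\theta$ of $\K_\kappa$ contribute to admissible intervals. Fix $x^0$ and $\xi$. If $\xi\in\operatorname{supp}\chi$, then $|A(x^0,V^0)^\top\xi|\le Q\theta|\xi|$. Apply Lemma \ref{geom}(a), with $\kappa/2$, to the disjoint balls of radius $c\theta/8$ about such points $V^0$. It shows that there are at most $Q\theta^{\mu-q}$ of them when $\theta$ is small. For $\theta$ bounded below, this count is trivial. The spatial balls have bounded overlap, so
\begin{equation}\label{count}
\sum_{z^i,\chi}\theta^q\int_{\operatorname{supp}\chi}|\widehat{f_{x^0}}|^2\,d\xi\le Q\theta^\mu\|f\|^2 .
\end{equation}
The same bound holds for $i=i_*$ and $\chi=\pi_{i_*}$.

By \eqref{comp}, for each $t\in\T_h$,
\begin{equation}\label{cell}
\int_{\{|z(t)-z^i|\le c\theta\}}\big|[\chi(D)f_{x^0}](x(t))\big|^2dm
\le Q\theta^q\int_{\operatorname{supp}\chi}|\widehat{f_{x^0}}|^2\,d\xi .
\end{equation}
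Combining \eqref{count} and \eqref{cell} shows that the last term of \eqref{dec} contributes at most $Q\theta_{i_*}^{\mu/2}\|f\|$ to the norm of $\M f$.

\emph{Step 3: the other terms.} Let $i<i_*$, with $\ell_0=\ell_0(\theta_i)$ and $\ell_1=\ell_1(\theta_i)$. Fix a dyadic interval $I$ of length $\ell_1(\theta_{i+1})=\ell_1/2$. For each trajectory, the pair $(z^i,z^{i+1})$ is constant on $I$. Partition $\{\G\le G\}$ according to this pair.

An admissible subinterval of $I$ is a union of at most two admissible dyadic intervals of each length between $\ell_0$ and $\ell_1$, and at most two further pieces. Each further piece lies in a dyadic interval of length $\ell_0$. For each length, bound the squared maximum over the dyadic intervals by the sum of squares. Apply Lemma \ref{local} to each dyadic interval, on the data for which it is admissible. For the further pieces, use the Cauchy--Schwarz inequality and \eqref{cell}.

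On each part of the partition, the supremum over admissible subintervals of $I$ thus has squared $L^2$ norm
\[
\lesssim\ell_0\ell_1\sum_\chi\theta^q\int_{\operatorname{supp}\chi}|\widehat{f_{x^0}}|^2\,d\xi .
\]
By \eqref{count}, these bounds sum to $\lesssim\ell_0\ell_1\theta^\mu\|f\|^2$. Now use the triangle inequality over the $O(1/\ell_1)$ intervals $I$. The squared norm of the contribution of the $i$th term is
\[
\lesssim\frac{\ell_0}{\ell_1}\theta^\mu\|f\|^2
\le QH(r+\tau)\theta^{\mu-3}\|f\|^2\le Q\theta_{i_*}^\mu\|f\|^2,
\]
because $\mu\le3$. There are $O(\log(1/r))$ indices $i$, so \eqref{avg} follows.

\emph{Step 4: closing the estimate.} Apply \eqref{avg} to the entries of $\partial^\alpha J_r$ and sum over $\alpha$. Since $\mu\le3$,
\[
\|\G_r\|_{L^2(\{\G\le G\})}\lesssim G^{\mu/6}r^{s-\mu/6}(r+\tau)^{\mu/3-1}\le G^{1/2}r^{s-s_*}.
\]
A small choice of $\delta$ gives the first bound in \eqref{tail}. For $r=1$, that bound follows from \eqref{triv}.

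Summing over $r$ gives $\|\G\|_{L^2(\{\G\le G\})}\le QG^{1/2}$ for every $G\ge1$. Since $\G$ is finite almost everywhere,
\[
m\{\G>G\}=\sum_{j\ge0}m\{2^jG<\G\le2^{j+1}G\}
\le\sum_{j\ge0}\frac{Q\,2^{j+1}G}{(2^jG)^2}\le\frac QG .\qedhere
\]
\end{proof}

\section{Error estimates}

For the exact and the numerical solution with the same initial datum $z$, define
\[
\err_\tau(z)=\max_{0\le n\le N}\Big(|x(t_n)-x_n|+\sum_{i=1}^k|v_i(t_n)-v_{i,n}|\Big).
\]

\begin{theorem}\label{main}
Let $1\le k\le d-1$ and let Assumption A hold. Then \eqref{hisd} has a regular flow on $[0,T]$, unique up to a null set of data. Put $\eta=(s-s_*)/(2d+8)$. For step sizes $\tau=T/N\le\tau_0$, the scheme \eqref{sx}--\eqref{sv} approximates this flow as follows.
\begin{itemize}
\item[\rm(a)] For every bounded Borel set $\D$ of data and every $\varepsilon>0$, there is $Q_\varepsilon$ such that
\[
m\{z\in\D:\err_\tau(z)>Q_\varepsilon\tau\}\le\varepsilon\quad\text{for all }\tau .
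\]
\item[\rm(b)] For such $\D$ and $\varepsilon$, there are a set $\D_\varepsilon\subset\D$ with $m(\D\setminus\D_\varepsilon)\le\varepsilon$ and a constant $Q_\varepsilon$, both independent of $\tau$, such that
\[
m\{z\in\D_\varepsilon:\err_\tau(z)>Q_\varepsilon\tau\}\le Q_\varepsilon\tau^\eta\quad\text{for all }\tau .
\]
\item[\rm(c)] Let $(\tau_j)$ be step sizes with $\sum_j\tau_j^\eta<\infty$, for instance a decreasing geometric sequence. For almost every $z\in\R^d\times\St$, there is $Q(z)<\infty$ such that
\[
\err_{\tau_j}(z)\le Q(z)\,\tau_j\quad\text{for all }j .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: comparison of two flows.} Consider the scheme with step $\tau$ and a flow with step $h'\in\{0,\tau,\tau/2,\dots\}$, started from the same data. Data with $F(x(0))=0$ are covered by Remark \ref{easy}.

By Lemma \ref{geom}(b), we can choose $\kappa$ so that, for $\tau\le\kappa$, the interval $(0,T]$ is admissible for both trajectories of every other datum outside a set of measure $\varepsilon/2$. By Theorem \ref{key}, we can then choose $G$ so that $\G\le G$ for both outside another set of measure $\varepsilon/2$. Lemma \ref{stab}(a) gives
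\begin{equation}\label{two}
m\Big\{z\in\D:\sup_{[0,T]}(|\Delta x|+|\Delta V|)>Q_\varepsilon\tau\Big\}\le\varepsilon .
\end{equation}
For $\tau>\kappa$, this holds after enlarging $Q_\varepsilon$, because the trajectories are bounded.

\emph{Step 2: the regular flow and part (a).} By \eqref{two}, the schemes with steps $2^{-j}T$ are Cauchy in measure on bounded sets of data, as maps into $C([0,T])$. A subsequence converges uniformly in time for almost every datum. Fatou's lemma transfers \eqref{comp} to the limit for open sets, and outer regularity extends it to Borel sets.

To pass to the limit in \eqref{cons}, approximate $J$ in $L^1(\{|x|\le R\})$ by a continuous function $\tilde J$. The integrals containing $\tilde J$ converge. By \eqref{comp},
\[
\int_\D\int_{(0,T]}|J-\tilde J|(x(t))\,d\nu_h\,dm\le Q\int_{|x|\le R}|J-\tilde J|\,dx
\]
for all the schemes and for the limit. Hence the limit is a regular flow.

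Estimate \eqref{two} with $h'=0$ shows that the schemes converge in measure to every regular flow. This proves uniqueness and (a).

\emph{Step 3: part (b).} Let $\G^0$ be the quantity \eqref{defG} for the regular flow, with $1/(r+\tau)$ replaced by $1/r$. Monotone convergence as $\tau\to0$ in \eqref{tail} gives $m\{\G^0>G\}\le Q/G$.

Let $\D_\varepsilon$ consist of the data with $F(x(0))=0$, together with those whose exact trajectory stays in $\K_{2\kappa}$ and satisfies $\G^0\le G_0$. Choosing first $\kappa$ small and then $G_0$ large gives $m(\D\setminus\D_\varepsilon)\le\varepsilon$. By Remark \ref{easy}, only the second group of data needs attention. Constants may now depend on $\varepsilon$, and we may assume that $\tau$ is small.

Let $\G_r$ and $\G$ now refer to the scheme with step $\tau$, and put $r_0=\tau^{1/(d+4)}$. Theorem \ref{key} with $G=r_0^{-\varkappa}$ and Chebyshev's inequality give
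\begin{equation}\label{hi}
m\Big\{\sum_{r\le r_0}\G_r>1\Big\}\le\frac QG+QGr_0^{2\varkappa}\le Q\tau^\eta .
\end{equation}

Take a datum of the second group outside this set. Suppose that its exact and numerical trajectories are within $\tau^{1/2}$ of each other on $[0,t_n]$, as they are for $n=0$. Then $(0,t_n]$ is admissible for both. Bernstein's inequality gives
\[
\|\nabla\partial^\alpha J_r\|_\infty\le Qr^{-|\alpha|-1-d/2}.
\]
So, on grid subintervals of $(0,t_n]$, the numerical sum of $\partial^\alpha J_r$ differs from its exact integral by at most $Q\tau^{1/2}r^{-|\alpha|-1-d/2}$. With the suprema restricted to these subintervals,
\[
\sum_{r>r_0}\G_r\le\G^0+Q\tau^{1/2}r_0^{-2-d/2}\le G_0+Q .
\]

The remaining frequencies contribute at most one. Lemma \ref{stab}(a) therefore bounds the distance between the trajectories on $[0,t_n]$ by $Q\tau$, with $Q$ independent of $n$. One more step adds $O(\tau)$, so the distance is at most $\tau^{1/2}$ on $[0,t_{n+1}]$. Induction gives $\err_\tau\le Q\tau$. Together with \eqref{hi}, this proves (b).

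\emph{Step 4: part (c).} By (b) and the Borel--Cantelli lemma, almost every $z\in\D_\varepsilon$ satisfies $\err_{\tau_j}(z)\le Q_\varepsilon\tau_j$ for all but finitely many $j$. Let $\varepsilon\to0$ along a sequence, and exhaust the state space by bounded sets.
\end{proof}

\section{Sharpness of the estimates}

We write $C^s$ for the space of bounded H\"older continuous functions of exponent $s$. Recall that $C^s\subset H^{s'}_{\rm loc}$ for $s'<s$.

\begin{theorem}\label{sharp}
Let $1\le k\le d-1$, $\beta=\gamma=T=1$ and $\mathcal L=0$. In each of the following cases, there are an energy with Lipschitz gradient and $J\in C^s$, a nonempty open set $\mathcal U$ of data and a constant $c>0$ with the stated property. The error may be measured against any exact solution.
\begin{itemize}
\item[\rm(a)] Let $0<s<1/2$. There is a sequence $\tau_j\to0$ of powers of two such that $\err_{\tau_j}(z)\ge c\,\tau_j^{s+1/2}$ for all $z\in\mathcal U$ and all large $j$.
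\item[\rm(b)] Let $0<s<1$. For each $z\in\mathcal U$, there are infinitely many $\tau=1/N$ such that $\err_\tau(z)\ge c\,\tau^{(1+s)/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $y$ be the first coordinate of $x$. Take
\[
F(x)=f(y)e_1,\qquad f(y)=1-\int_0^yU,
\]
where $U\in C^s(\R)$. Then $F$ is a Lipschitz gradient field and $J=-U(y)e_1e_1^\top$.

From \eqref{hisd}, $\dot P=JP+PJ-2PJP$. With $p=1-2e_1^\top Pe_1$, the dynamics and \eqref{step} give
\[
\begin{aligned}
\dot y&=pf(y),&\dot p&=U(y)(1-p^2),\\
y_n&=y_{n-1}+\tau u_{n-1},\qquad&p_n&=p_{n-1}+\tau U(y_n)(1-p_{n-1}^2)+O(\tau^2),
\end{aligned}
\]
where $u_n=p_nf(y_n)$. Every initial value $p_0\in(-1,1)$ is attainable. Compare the increments of $\operatorname{artanh}p$. On any grid interval $[a,b]$ on which $|p|,|p_n|\le3/4$, we obtain
\begin{equation}\label{low}
\Big|\tau\sum_{a<t_n\le b}U(y_n)-\int_a^bU(y(t))\,dt\Big|\le Q(\err_\tau+\tau).
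\end{equation}
The function $\dot y$ is Lipschitz. If it is bounded below by a positive constant on $[a,b]$, integration by parts gives
\begin{equation}\label{osc}
\Big|\int_a^b\sin(\omega y(t))\,dt\Big|\le Q/\omega .
\end{equation}

(a) Put $u_*=1/64$, $\omega_j=2\pi/(u_*\tau_j)$ and
\[
U(y)=1+\sum_j\omega_j^{-s}\sin(\omega_jy).
\]
Choose the powers of two $\tau_j$ to decrease so fast that
\[
\sum_j\omega_j^{-s}\le\tfrac12,\qquad
\sum_{i<j}\omega_i^{1-s}\le\tau_j^{-1/2},\qquad
\sum_{i>j}\omega_i^{-s}\le\tfrac18\omega_j^{-s}.
\]
The series is lacunary, so $U\in C^s$. Let $\mathcal U=\{|y_0|,|p_0|<10^{-3}\}$ and $\tau=\tau_j$, with $j$ large.

On $[0,1/8]$, both solutions satisfy $|p|\le1/4$ and $0.9\le f(y)\le1.1$. Since $1/2\le U\le3/2$, it follows that
\[
\tau/4\le u_n-u_{n-1}\le Q\tau .
\]
Hence $u_n$ first reaches $u_*$ at an index $n_*$ with $t_{n_*}<1/10$.

The phase $\vartheta_n=\omega_jy_n-2\pi n$ has increments $2\pi(u_n-u_*)/u_*$. At $n=n_*+i$, the increment lies between $i\tau/Q$ and $Q(i+1)\tau$. So the phase increases by $4\pi$ within $Q\tau^{-1/2}$ steps, with increments $O(\tau^{1/2})$. Consequently, there is a grid interval $(a,b]$ of length comparable to $\tau^{1/2}$ on which $\sin(\omega_jy_n)\ge1/2$ and $u_n\ge u_*$.

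We may assume that $\err_\tau$ is so small that $\dot y\ge u_*/2$ on this interval, since otherwise the claim holds. Consider the difference in \eqref{low}. By \eqref{osc}, the $j$th mode contributes at least $\omega_j^{-s}(b-a)/2-Q\tau$. The higher modes contribute at most $\omega_j^{-s}(b-a)/4$ in modulus. The sum of the lower modes has Lipschitz constant at most $\tau^{-1/2}$, so it contributes at most $Q(\err_\tau+\tau)$. Thus
\[
\tau^{s+1/2}\le Q(\err_\tau+\tau).
\]
Since $s<1/2$, this proves (a).

(b) Let $\omega_j$ increase rapidly, with $\omega_1$ large. Choose disjoint intervals $I_j\subset(1/16,1/8)$ with endpoints in $(2\pi/\omega_j)\mathbb Z$ and lengths $l_j$ comparable to $\omega_j^{-(1-s)/2}$. Let $U(y)=\omega_j^{-s}\sin(\omega_jy)$ on $I_j$, and $U=0$ elsewhere. Then $U\in C^s$. Moreover $f=1+O(\omega_j^{-1-s})$ on $I_j$, and $f=1$ outside these intervals.

Let $\mathcal U=\{|y_0|<1/16,\ 1/3<p_0<1/2\}$. The dynamics conserves $(1-p^2)/f(y)^2$. Hence the exact solution has $\dot y\ge1/4$, crosses every $I_j$ before time one, and has speed $p_0+O(\omega_j^{-1-s})$ in $I_j$.

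For large $j$, choose the integer $N$ so that
\[
\omega_jp_0-2\pi N=4\pi/l_j+O(1).
\]
Then $\tau=1/N$ is comparable to $1/\omega_j$, and $\omega_j\tau^{(1+s)/2}$ is comparable to $1/l_j$. We may assume $\err_\tau\le c'\tau^{(1+s)/2}$ for a small constant $c'>0$, since otherwise the claim holds for this $\tau$.

Under this assumption, both solutions lie in $I_j$ during a common grid interval of length at least $l_j$. On that interval, the increments of $\vartheta_n=\omega_jy_n-2\pi n$ satisfy
\[
\tau(\omega_ju_n-2\pi N)\in[3\pi\tau/l_j,\,5\pi\tau/l_j].
\]
The phase therefore increases by at least $3\pi$, and $\sin(\omega_jy_n)\ge1/2$ on a grid subinterval of length at least $l_j/Q$. By \eqref{low} and \eqref{osc},
\[
\omega_j^{-s}l_j\le Q(\err_\tau+\tau).
\]
The left side is comparable to $\tau^{(1+s)/2}$, and $s<1$. This proves (b).
\end{proof}

\begin{remark}
By part (a), each of the three estimates in Theorem \ref{main} can fail when $s<1/2$. By part (b), for $s<1$ the $\tau$-dependent exceptional set in Theorem \ref{main}(b) cannot be removed, and the sequence in Theorem \ref{main}(c) cannot be replaced by all step sizes $T/N$.
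\end{remark}

\section{Concluding remarks}

For energies with Lipschitz gradient, the semi-implicit scheme of \cite{LZ} keeps its first-order accuracy, in the sense of Theorem \ref{main}, when the Hessian has only a fraction of a derivative. For $2\le k\le d-2$, the threshold is one half in both the Sobolev and the H\"older scale. The proof rests on two facts. The alternating updates of position and directions compress volume by a bounded factor, however rough the Hessian is. Stability with constant $G$ then implies cancellation with constant $G^{1/2}$, which closes the estimate.

Several questions remain open. We have not decided the endpoint $s=1/2$. For $k\in\{1,d-1\}$, our results place the threshold between $1/2$ and $5/6$, and we do not claim that $5/6$ is optimal. The constants depend on $T$, $d$ and $\mathcal L$. Finally, the analysis assumes exact linear solves and exact Hessian--vector products, so it does not cover the dimer approximation.

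\begin{thebibliography}{99}
\bibitem{Amb} L. Ambrosio, Transport equation and Cauchy problem for BV vector fields, \emph{Invent. Math.} 158 (2004), 227--260.

\bibitem{BD} F. Bouchut and L. Desvillettes, Averaging lemmas without time Fourier transform and application to discretized kinetic equations, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 129 (1999), 19--36.

\bibitem{CJ} N. Champagnat and P.-E. Jabin, Well posedness in any dimension for Hamiltonian flows with non BV force terms, \emph{Comm. Partial Differential Equations} 35 (2010), 786--816.

\bibitem{CCCDS} G. Ciampa, T. Cortopassi, G. Crippa, R. D'Ambrosio and S. Spirito, A priori error estimates for the $\theta$-method for the flow of nonsmooth velocity fields, arXiv:2506.02747.

\bibitem{Cor} T. Cortopassi, An explicit Euler method for Sobolev vector fields with applications to the continuity equation on non cartesian grids, arXiv:2402.04118.

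\bibitem{CDL} G. Crippa and C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008), 15--46.

\bibitem{DL} R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} 98 (1989), 511--547.

\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame and R. Sentis, Regularity of the moments of the solution of a transport equation, \emph{J. Funct. Anal.} 76 (1988), 110--125.

\bibitem{JLT} P.-E. Jabin, H.-Y. Lin and E. Tadmor, Commutator method for averaging lemmas, arXiv:2003.05047.

\bibitem{LZ} Y. Luo, L. Zhang, P. Zhang, Z. Zhang and X. Zheng, Semi-implicit method of high-index saddle dynamics and application to construct solution landscape, arXiv:2310.04643.

\bibitem{Ad} S. Miao, Z. Liu, L. Zhang, P. Zhang and X. Zheng, Construction and analysis for Adams explicit discretization of high-index saddle dynamics, \emph{CSIAM Trans. Appl. Math.} 6 (2025), 625--650.

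\bibitem{RK} S. Miao, L. Zhang, P. Zhang and X. Zheng, Construction and analysis for orthonormalized Runge--Kutta schemes of high-index saddle dynamics, \emph{Commun. Nonlinear Sci. Numer. Simul.} 145 (2025), 108731.

\bibitem{Stab} B. Shi, L. Zhang, X. Zheng and S. Zhu, Asymptotic stability of high-index saddle dynamics, arXiv:2611.09049.

\bibitem{YZZ} J. Yin, L. Zhang and P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, \emph{SIAM J. Sci. Comput.} 41 (2019), A3576--A3595.

\bibitem{ZZZ} L. Zhang, P. Zhang and X. Zheng, Error estimates for Euler discretization of high-index saddle dynamics, \emph{SIAM J. Numer. Anal.} 60 (2022), 2925--2944.

\bibitem{ZZZ2} L. Zhang, P. Zhang and X. Zheng, Mathematical and numerical analysis to shrinking-dimer saddle dynamics with local Lipschitz conditions, \emph{CSIAM Trans. Appl. Math.} 4 (2023), 157--176.

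\bibitem{PDE} L. Zhang, X. Zheng and S. Zhu, Numerical analysis of spatiotemporal high-index saddle dynamics for finding multiple solutions of semilinear elliptic problems, arXiv:2601.08188.
\end{thebibliography}

\end{document}
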